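# The Communication-Computation Tradeoff of Distributed Training with Stragglers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, how many bits a worker must upload to train a strongly convex model in the presence of stragglers. There are $n$ workers, each stores $d$ of $n$ data subsets, and any $s$ of them may fail to respond in each round. For condition number $\kappa$, accuracy $\epsilon$ and large dimension, the optimal upload per worker and model coordinate is
$$\tilde\Theta\Big(\frac{1+\sqrt{\kappa/n}}{d-s}\,\log\frac1\epsilon\Big),$$
provided that $d\le n/2$ and $1\le d-s\le\sqrt n/2$. The converse holds for all placements and all interactive, nonlinear, randomized protocols. Up to logarithms, the scheme saves a factor $\sqrt{\min(n,\kappa)}$ over Nesterov's method run with an optimal gradient code. The cyclic and fractional repetition placements, both optimal for one gradient, are shown to be polynomially suboptimal for training.

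## I. Introduction

Storing data redundantly protects distributed learning against slow workers [1]. Ye and Abbe [2] showed that it also saves communication. If each of $n$ workers stores $d$ of $n$ data subsets, a gradient in $\mathbb R^l$ can be recovered from any $n-s$ messages of length $l/m$, where $m=d-s$. No linear code does better.

That tradeoff concerns one exact gradient, whereas the purpose of the system is to produce a trained model. A training algorithm may compress gradients, reuse old ones, or solve local problems instead. The converse of [2] says nothing about such algorithms. It thus remained unclear whether the factor $d-s$ limits learning itself, and whether gradient coding is the best use of the redundancy.

This paper answers both questions. Up to two logarithmic factors, the total number of bits per worker needed for training is
$$l\cdot\frac{1+\sqrt{\kappa/n}}{d-s}\cdot\log\frac1\epsilon .\tag{1}$$
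So the factor $d-s$ is fundamental, but coding every gradient exactly is wasteful. With Nesterov's method, the optimizer used in the experiments of [2], that costs on the order of $l\sqrt\kappa\log(1/\epsilon)/(d-s)$ real numbers.

The scheme places the data along an expander, so that local gradient changes approximate the global change. In most iterations, each worker uploads only a few coordinates of its local change. A gradient code on a small random set of coordinates then removes the bias caused by stragglers. The full gradient is computed once every $\sqrt n$ iterations.

For the converse, the stragglers leave one data subset with only $d-s$ responsive holders. We show that these few workers must send $\Omega(l\sqrt{\kappa/n}\log(1/\epsilon))$ bits, even though the others may send far more. The proof controls long products of random unitary matrices through the adjugate of a matrix pencil.

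### A. Related literature

Gradient coding was introduced by Tandon et al. [1]. Jahani-Nezhad and Maddah-Ali [3] extended the tradeoff of [2] to arbitrary placements, and we use their code as a subroutine. Raviv et al. [4] brought expanders to approximate gradient coding. Convergence guarantees for particular approximate or compressed schemes appear in [5], [6], [7]. To our knowledge, no earlier work gives matching bounds on the total upload with replicated data and stragglers.

The closest result is that of He, Huang and Yuan [8], for $d=1$ and $s=0$. They show that independent unbiased compression saves a factor $\sqrt{\min(n,\kappa)}$. Their converse concerns linear-span algorithms with prescribed compressors. We show that this saving multiplies with the saving of [2] under a suitable placement, and that no protocol saves more.

Lower bounds for unrestricted protocols go back to Tsitsiklis and Luo [9]. Alistarh and Korhonen [10] extended them to many machines and left the dependence on $\kappa$ open. Arjevani and Shamir [11] bounded the number of rounds for a structured class of algorithms. Our hard instance, like theirs, splits a chain between two parties.

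We also borrow several techniques. The outer iteration is a restarted form of mini-batch Katyusha [12]. The assignment of coordinates to workers follows permutation compressors [13]. Linear hashing of sums is due to Körner and Marton [14]. The variance argument in Claim 3 follows the approach to Gap-Hamming in [15].

## II. Problem formulation and main results

As in [2], the number of data subsets equals the number $n$ of workers. Subset $j$ defines a convex loss $f_j:\mathbb R^l\to\mathbb R$ with $\kappa$-Lipschitz gradient, where $\kappa\ge1$. The objective is
$$F(x)=f(x)+\tfrac12\|x\|^2,\qquad f=\frac1n\sum_{j=1}^n f_j ,$$
with minimizer $x^*$. An instance is *admissible* if $F(0)-F(x^*)\le1$. In that case $x^*$ lies in the ball $\mathbb B$ of radius $\sqrt2$ about the origin.

**Definition 1.** A *training scheme* of rate $R$ works as follows.

1. Each worker stores at most $d$ subsets, according to a placement fixed in advance. It knows their losses completely and has unlimited computing power.
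2. In each round the master broadcasts an arbitrary message, which also specifies the length of each reply. A reply is a bit string, given by any measurable function of the worker's losses, the broadcasts so far, and random coins.
3. In each round an adversary erases up to $s$ replies. It knows the instance and everything that has happened, but not future coin tosses.
4. No worker is ever asked for more than $Rl$ bits in total.
5. The master outputs $\hat x$ with $\mathbb EF(\hat x)-F(x^*)\le\epsilon$, for every admissible instance and every adversary.

Let $R^*$ be the infimum of the rates of such schemes.

Only uploads are counted, as in [2]. Logarithms are to base 2. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\epsilon_0$ is a sufficiently small absolute constant.

**Theorem 1.** *Let $m=d-s$. Suppose that $d\le n/2$, $1\le m\le\sqrt n/2$, $\epsilon\le\epsilon_0$ and $l\ge(n\kappa/\epsilon)^{C\log(2d/m)}$. Then*
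$$c\ \le\ \frac{m\,R^*}{(1+\sqrt{\kappa/n})\log(1/\epsilon)}\ \le\ C\log n\,\log\frac{n\kappa}\epsilon .$$

Section III proves achievability, and Appendix A proves the converse.

**Remark 1.** The required dimension is polynomial when $s/d$ is bounded away from 1, and quasi-polynomial in general. The scheme itself needs only $l\ge n^4$. The number of stragglers may be linear in $n$. We do not remove the logarithmic gap or determine $R^*$ for $m>\sqrt n/2$.

### A. The role of the placement

For a set $J$ of subsets, let $\mathcal N(J)$ be the set of workers storing at least one of them. The converse follows from a bound for any given placement.

**Theorem 2.** *Let $J,J'$ be disjoint sets of $t\ge 1$ subsets each. Let $S$ be a set of at most $s$ workers containing $\mathcal N(J)\cap\mathcal N(J')$. Suppose that $|\mathcal N(J)\setminus S|\le n_1$ and $|\mathcal N(J')|\le n_2$, where $1\le n_1\le n_2\le2n$. If $\epsilon\le\epsilon_0$ and $l\ge(n\kappa/\epsilon)^{C\log(2n_2/n_1)}$, then every scheme with this placement has*
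$$R\ge\frac c{n_1}\Big(1+\sqrt{\frac{\kappa t}n}\Big)\log\frac1\epsilon .$$
*This holds even if $S$ is the straggler set in every round and is known in advance.*

**Corollary 1.** *Let $s<d\le n/4$, and let $m=d-s$, with $\epsilon$ and $l$ as in Theorem 1. The cyclic placement of [2] requires*
$$R\ge c\,\sqrt m\cdot\frac{\sqrt{\kappa/n}}m\log\frac1\epsilon .$$
*The fractional repetition placement, in which disjoint groups of $d$ workers share $d$ subsets, obeys the same bound with $\sqrt d$ in place of $\sqrt m$.*

*Proof.* In the cyclic case, take two opposite intervals of length $t=m$. Their sets of holders are disjoint and have size $d+m-1$. Choosing $s$ stragglers in $\mathcal N(J)$ allows $n_1=2m$ and $n_2=2d$. For fractional repetition, take the subsets of two groups, with $t=n_2=d$ and $n_1=m$. ∎

For $\kappa\ge n$ and $m\le\sqrt n/2$, these placements therefore lose factors $\sqrt m$ and $\sqrt d$ against (1).

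## III. Coding scheme

Index workers and subsets by $\mathbb Z_n$. Worker $i$ stores the subsets in $i+A$, where $|A|=d$ and
$$\Big|\frac1d\sum_{u\in A}e^{2\pi\mathrm i u\xi/n}\Big|^2\le\frac{C\log n}d\qquad\text{for all }\xi\in\mathbb Z_n\setminus\{0\}.$$
A random $A$ has this property with positive probability, by Hoeffding's inequality for sampling without replacement.

Given vectors $\Delta_j\in\mathbb R^l$, let $\bar\Delta$ be their mean and let $y_i=\frac1d\sum_{j\in i+A}\Delta_j$. Parseval's identity gives
$$\sigma^2:=\frac1n\sum_i\|y_i-\bar\Delta\|^2\le\frac{C\log n}d\cdot\frac1n\sum_j\|\Delta_j\|^2 .\tag{2}$$

### A. Exact sums

**Claim 1.** *Suppose that the holders of subset $j$ know $z_j\in\mathbb Z^{l'}$, and that $\|\sum_jz_j\|\le B\sqrt l$ for a known $B\ge2$. Then the master can recover $\sum_jz_j$ in one round, with $O\big((l'+l/n^2)\log(Bn)/m\big)$ bits per worker.*

*Proof.* By a volume bound, the set $\mathcal Z$ of possible sums has $\log|\mathcal Z|=O((l'+l/n^2)\log(Bn))$. Take a prime $p$ between $2B\sqrt l+2n$ and twice that number. Reduction modulo $p$ is injective on $\mathcal Z$. A random linear map to $\mathbb F_p^t$ with $p^t\ge|\mathcal Z|^2$ is injective on $\mathcal Z$ with positive probability. Fix such a map and apply it to every $z_j$.

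We sum the images $m$ symbols at a time, as in [2], [3]. Assign distinct points of $\mathbb F_p$ to the workers, and reserve $m$ further points. Let $q_j$ be the polynomial of degree less than $n-d+m=n-s$ that vanishes at the workers not storing $j$ and takes the $m$ symbols of $j$ at the reserved points. Each worker can evaluate $\sum_jq_j$ at its own point, and any $n-s$ of these values determine the polynomial. The cost is $O(\log|\mathcal Z|/m+\log p)$ bits, and the last term is absorbed since $l\ge n^4$. ∎

A worker can also upload a single vector of $\mathcal Z$ directly, with $\lceil\log|\mathcal Z|\rceil$ bits. For now we count *numbers*: a direct upload of length $l'$ costs $l'$, and a coded sum costs $l'/m$. We convert to bits at the end.

### B. An unbiased estimate despite stragglers

**Claim 2.** *Suppose that the holders of subset $j$ know $\Delta_j$. In $O(\log n)$ rounds, with $O(l/(m\sqrt n))$ numbers per worker, the master can obtain $\hat\Delta$ such that, against every adversary,*
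$$\mathbb E\hat\Delta=\bar\Delta,\qquad\mathbb E\|\hat\Delta-\bar\Delta\|^2\le\frac{C\log^2n}{\sqrt n}\cdot\frac1n\sum_j\|\Delta_j\|^2 .$$

*Proof.* Let $a=\min(d,\sqrt n)\ge m$. We first describe one run, which has two steps.

*Collection.* Let $\Omega_0$ be the set of all coordinates. At level $t$, split $\Omega_t$ into $n$ nearly equal blocks indexed by $\mathbb Z_n$, and draw a fresh uniform shift $\tau$. Worker $i$ uploads $y_i$ on block $i+\tau$. Let $Y_t$ be the vector on $\Omega_t$ formed by all these replies, including the erased ones. Let $\Omega_{t+1}$ be the union of the erased blocks.

As long as $|\Omega_t|>l/\sqrt n$, we have
$$|\Omega_{t+1}|\le\frac{3s}{2n}|\Omega_t|\le\frac34|\Omega_t| .$$
Once $|\Omega_t|\le l/\sqrt n$, stop and compute $\bar\Delta$ on $\Omega_t$ by Claim 1. The master now holds one value for every coordinate. Call this vector $P$.

Given the past, each coordinate of $Y_t$ comes from a uniformly random worker. Hence $\mathbb EY_0=\bar\Delta$, and each $Y_t$ has mean squared error at most $\sigma^2$. There are $O(\log n)$ levels, so $\mathbb E\|P-\bar\Delta\|^2\le C\sigma^2\log n$.

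*Correction.* The difference $Y_0-P$ is supported on $\Omega_1$. If $\Omega_1$ is empty, output $P$. Otherwise draw a uniform subset $Q\subseteq\Omega_1$ of size $\min(|\Omega_1|,\lceil l/\sqrt n\rceil)$. Each coordinate of $dY_0$ is a sum over a known set of subsets $j$, so Claim 1 computes $Y_0$ on $Q$. Output
$$P+\frac{|\Omega_1|}{|Q|}(Y_0-P)|_Q .$$

Given the collection step, the output has mean $Y_0$ and variance at most $\frac{|\Omega_1|}{|Q|}\|Y_0-P\|^2$. Moreover $|\Omega_1|/|Q|\le2d/a$. So the output is unbiased, and by (2) its variance is at most
$$C\frac da\,\sigma^2\log n\le\frac{C\log^2n}a\cdot\frac1n\sum_j\|\Delta_j\|^2 .$$
The direct uploads cost $O(l/n)$ numbers. Each of the two coded sums has length $O(la/n)$. One run therefore costs $O(la/(nm))$ numbers.

Finally, average $\lceil\sqrt n/a\rceil$ parallel runs with independent coins, drawing all the sets $Q$ in the last round. The vectors $Y_0$ are independent, and the correction errors are conditionally independent with mean zero. Thus the errors of different runs are uncorrelated, and the claim follows. ∎

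### C. Proof of the achievability part of Theorem 1

Put
$$N=\lceil\sqrt n\rceil,\qquad\phi=\frac1{2N},\qquad\Lambda=\kappa(1+C_0\log^2n),\qquad\theta=\Lambda^{-1/2},\qquad\delta=c\,\epsilon\theta,$$
where $C_0$ is a large constant. Workers round each partial gradient to the grid $(\delta/\sqrt l)\mathbb Z^l$ by a common rule. Write $g_j(x)$ for the result, so that $\|g_j(x)-\nabla f_j(x)\|\le\delta$.

The master keeps three points $y,z,w\in\mathbb B$. Whenever $w$ changes, it computes $\bar g(w)=\frac1n\sum_jg_j(w)$ by Claim 1. One iteration is
$$\begin{aligned}
x&=\theta z+\phi w+(1-\theta-\phi)y,\\
G&=\bar g(w)+\hat\Delta,\qquad\text{using Claim 2 with }\Delta_j=g_j(x)-g_j(w),\\
z^+&=\arg\min_{u\in\mathbb B}\Big\{\langle G,u\rangle+\tfrac12\|u\|^2+\tfrac{\theta\Lambda}2\|u-z\|^2\Big\},\\
y^+&=x+\theta(z^+-z).
\end{aligned}$$

*One iteration.* Let $e=\nabla f(x)-G$ and $D=f(w)-f(x)-\langle\nabla f(x),w-x\rangle$. Convexity and smoothness of the $f_j$ give $\frac1n\sum_j\|\nabla f_j(x)-\nabla f_j(w)\|^2\le2\kappa D$. By Claim 2, conditionally on the past,
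$$\|\mathbb Ee\|\le\delta,\qquad\mathbb E\|e\|^2\le2(\Lambda-\kappa)\phi D+C\delta^2 .\tag{3}$$

Let $F_x(u)=f(x)+\langle\nabla f(x),u-x\rangle+\frac12\|u\|^2$. This function is convex, lies below $F$, and satisfies $F_x(w)=F(w)-D$. By smoothness,
$$F(y^+)\le\theta F_x(z^+)+\phi(F(w)-D)+(1-\theta-\phi)F(y)+\tfrac{\kappa\theta^2}2\|z^+-z\|^2 .$$
By the optimality of $z^+$,
$$F_x(z^+)\le F(x^*)+\langle e,z^+-x^*\rangle+\tfrac{\theta\Lambda}2\big(\|z-x^*\|^2-\|z^+-x^*\|^2-\|z^+-z\|^2\big).$$
Also,
$$\theta\langle e,z^+-z\rangle-\tfrac{(\Lambda-\kappa)\theta^2}2\|z^+-z\|^2\le\frac{\|e\|^2}{2(\Lambda-\kappa)} .$$
Combine these three inequalities with (3). The terms in $D$ cancel. Writing $\Gamma=F-F(x^*)$, we obtain
$$\mathbb E\big[\Gamma(y^+)+\tfrac12\|z^+-x^*\|^2\big]\le(1-\theta-\phi)\Gamma(y)+\phi\Gamma(w)+\tfrac12\|z-x^*\|^2+C\delta .\tag{4}$$

*Stages.* A stage starts from $y=z=w=x_0$ and runs $\lceil5/(\theta N)\rceil$ epochs of $N$ iterations, say $I$ iterations in all. After each epoch, $w$ becomes the average of that epoch's points $y^+$. The stage returns the average of all its points $y^+$.

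Let $\Sigma$ be the sum of $\mathbb E\Gamma(y^+)$ over the stage. Sum (4), using convexity for the points $w$ and the bound $\frac12\|x_0-x^*\|^2\le\Gamma(x_0)$:
$$\Sigma\le(1-\theta-\phi)(\Gamma(x_0)+\Sigma)+\phi(N\Gamma(x_0)+\Sigma)+\Gamma(x_0)+C\delta I .$$
Thus $\Sigma/I\le\Gamma(x_0)/2+C\delta/\theta$. Starting from 0, after $\lceil\log(2/\epsilon)\rceil$ stages the expected gap is at most $\epsilon$.

*Cost.* There are $O\big((\sqrt n+\sqrt\kappa\log n)\log(1/\epsilon)\big)$ iterations. Each costs $O(l/(m\sqrt n))$ numbers, including its share of the sums $\bar g(w)$. The additive terms $l/n^2$ from Section III-A are absorbed, since a run has $O(\log n)$ messages and is allowed $\Omega(l/n)$ numbers.

All iterates lie in $\mathbb B$, and $\nabla f(x^*)=-x^*$. Hence $\|\Delta_j\|$ and $\|\bar g(w)\|$ are $O(\kappa)$. After scaling to integers, every uploaded vector and every decoded sum has norm at most $B\sqrt l$, with $B=O(n^2\kappa/\delta)$. Each number therefore costs $O(\log(n\kappa/\epsilon))$ bits, which gives the upper bound. ∎

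Each worker evaluates its $d$ partial gradients $O(1)$ times per iteration. If the hash in Claim 1 is omitted, encoding and decoding take polynomial time, and a number costs $O(\log(ln\kappa/\epsilon))$ bits.

## IV. Proof of Theorem 2

Let $U,V$ be independent Haar unitary $h\times h$ matrices, let $X=VU$, and let $b\in\mathbb C^h$ be a fixed unit vector. Complex inner products are linear in the second argument. The following proposition is proved in Appendix B. Its threshold on $k$ depends on Alice's rate alone, and this produces the factor $d-s$.

**Proposition 1.** *There is an absolute constant $C_1$ with the following property. Let $1\le\alpha\le\beta$, let $k\ge C_1\alpha$ be an integer, and let $h\ge(2k\beta)^{C_1\log(2\beta/\alpha)}$. Suppose that in a deterministic protocol Alice knows $U$ and sends at most $\alpha h$ bits, while Bob knows $V$ and sends at most $\beta h$ bits. If $v$ is a function of the transcript with $\|v\|\le1$, then*
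$$\big|\mathbb E\langle v,X^{2k}b\rangle\big|\le2^{-k}+h^{-1/8}.$$

Let the workers in $S$ straggle in every round. All losses not specified below are zero. Put $T=\lfloor\sqrt{\kappa t/(2n)}\rfloor$.

**The case $T<32$.** We use the volume argument of [9]. For one $j\in J$, let $f_j(x)=-n\langle u,x\rangle$, with $u$ uniform in the unit ball. The instance is admissible, and $x^*=u$. Fix the coins so that $\mathbb E\|\hat x-u\|^2\le2\epsilon$. The output takes at most $2^{n_1Rl}$ values and is within $2\sqrt\epsilon$ of $u$ with probability at least $1/2$. Hence $2^{n_1Rl}(2\sqrt\epsilon)^l\ge1/2$, which suffices.

**The case $T\ge32$.** Let $h=\lfloor l/4\rfloor$ and $g=1-1/T$. Ignoring at most three coordinates, write $x=(x',x'')\in\mathbb C^h\times\mathbb C^h$. Define
$$f_j(x)=\frac nt\cdot\begin{cases}\frac{gT^2}2\|x''-Ux'\|^2-\sqrt{2T-1}\,\mathrm{Re}\langle b,x'\rangle,&j\in J,\\[3pt]\frac{gT^2}2\|x'-Vx''\|^2,&j\in J'.\end{cases}$$
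These losses are convex, with smoothness at most $2nT^2/t\le\kappa$.

Let $Z(x',x'')=(Vx'',Ux')$. The Hessian of $F$ is $T^2(1+g^2-gZ-gZ^*)$, whose inverse is $(2T-1)^{-1}\sum_{i\in\mathbb Z}g^{|i|}Z^i$. Therefore
$$(x^*)'=\frac1{\sqrt{2T-1}}\sum_{i\in\mathbb Z}g^{2|i|}X^ib,\qquad F(0)-F(x^*)=\frac12+\mathrm{Re}\sum_{i\ge1}g^{2i}\langle b,X^ib\rangle .$$
The last expression has mean $1/2$ and is $T^2$-Lipschitz in the Haar matrix $X$. By the concentration inequality (6) of Appendix B, the instance is admissible except with probability $2e^{-ch/T^4}$.

Project the output onto $\mathbb B$. Since always $\|x^*\|\le\sqrt{2T}$, we can fix the coins so that $\mathbb E\|\hat x-x^*\|^2\le3\epsilon$.

No responsive worker knows both $U$ and $V$. Let Alice simulate $\mathcal N(J)\setminus S$ and Bob simulate $\mathcal N(J')\setminus S$. Both can simulate the master and the other responsive workers from the transcript. Set
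$$\lambda=\big\lfloor\tfrac1{64}\log(1/\epsilon)\big\rfloor,\qquad K=T\lambda,\qquad\alpha=K/C_1,\qquad\beta=\alpha n_2/n_1 .$$
For small $\epsilon_0$ we have $\lambda\ge1$ and $\alpha\ge1$. Suppose that $n_1Rl\le\alpha h$. Then Proposition 1 applies to $v=\hat x'/\sqrt2$ for all $K\le k\le2K$.

Let $u=\sum_{k=K}^{K+T-1}X^{2k}b$. The law of $X$ is invariant under multiplication by a phase, so $\mathbb E\langle X^ib,X^{i'}b\rangle=0$ for $i\ne i'$. It follows that
$$\mathbb E\|u\|^2=T,\qquad\mathbb E\langle u,(x^*)'\rangle\ge\sqrt{T/2}\,g^{8K}.$$
Proposition 1 gives $|\mathbb E\langle u,\hat x'\rangle|\le\sqrt2\,T(2^{-K}+h^{-1/8})$. By Cauchy–Schwarz,
$$g^{8K}\le\sqrt{6\epsilon}+2\sqrt T\,2^{-K}+2\sqrt T\,h^{-1/8}.\tag{5}$$

Since $g^T\ge1/4$, the left side is at least $2^{-16\lambda}\ge\epsilon^{1/4}$. Each term on the right is at most $2^{-16\lambda}/4$, because, respectively, $\epsilon\le\epsilon_0$, $T\ge32$, and $h$ is large. This is a contradiction. Hence $n_1Rl>Kh/C_1$, which proves the theorem. ∎

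## Appendix A. Converse proof of Theorem 1

Some subset $j$ has at most $d$ holders. They store at most $d(d-1)$ further subsets, counted with repetition. Since $d/(s+1)\le m$, the number of subsets $j'\ne j$ sharing more than $s$ holders with $j$ is at most
$$\frac{d(d-1)}{s+1}=d-1+\frac{(m-1)(d-1)}{s+1}\le d-1+m^2\le\frac{3n}4-1 .$$
At least $n/4$ subsets $j'\ne j$ remain, and one of them has at most $4d$ holders.

Choose $S\subseteq\mathcal N(\{j\})$ of size $\min(s,|\mathcal N(\{j\})|)$ containing all common holders of $j$ and $j'$. Theorem 2 with $t=1$, $n_1=m$ and $n_2=4d$ gives the lower bound. ∎

## Appendix B. Proof of Proposition 1

The constants $c,C$ below do not depend on $C_1$, which is chosen last.

### 1) Preliminaries

Let $\nu$ be Haar measure. If a real function $\psi$ on the unitary group is 1-Lipschitz in Frobenius norm, then [16, Corollary 17]
$$\nu(|\psi-\mathbb E\psi|\ge t)\le2e^{-cht^2}.\tag{6}$$
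Consequently, if $\nu(\mathcal A)\ge e^{-\gamma}$, then
$$\Pr\big(|\psi-\mathbb E\psi|\ge C\sqrt{\gamma/h}+t\ \big|\ \mathcal A\big)\le2e^{-cht^2}.\tag{7}$$

Call an irreducible constituent of $U\mapsto U^{\otimes i}$ a *representation of degree $i$*. We use the following standard facts for $1\le i<h$ [17].

- $U^{\otimes i}$ is a direct sum of at most $i!$ such representations, each of dimension at least $\binom hi$.
- In such a representation of dimension $D$, the matrix entries have mean zero and variance $1/D$, and they are uncorrelated.
- Define $e_t$ by $\det(I+\zeta Y)=\sum_te_t(Y)\zeta^t$. For $1\le t<h/2$, the function $e_t(X^2)$ is a signed sum of $O(t^2)$ characters of degree $2t$. This follows from Pieri's rule and $\det(I-\omega^2X^2)=\det(I-\omega X)\det(I+\omega X)$.

Every transcript $\Pi$ corresponds to a rectangle $\mathcal A_\Pi\times\mathcal B_\Pi$ of inputs. For fixed $V$ there are at most $2^{\alpha h}$ transcripts, and their sets $\mathcal A_\Pi$ partition the group. The same argument applies to Bob, so
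$$\mathbb E\,[1/\nu(\mathcal A_\Pi)]\le2^{\alpha h},\qquad\mathbb E\,[1/\nu(\mathcal B_\Pi)]\le2^{\beta h}.\tag{8}$$

For any matrix $Y$, let $\Phi(Y)$ be the coefficient of $\zeta^k$ in $\langle v,\operatorname{adj}(I-\zeta Y^2)b\rangle$. Expanding the adjugate as determinant times inverse gives
$$\Phi(Y)=\langle v,Y^{2k}b\rangle+\sum_{t=1}^k(-1)^te_t(Y^2)\langle v,Y^{2(k-t)}b\rangle .\tag{9}$$
We show that both $\Phi(X)$ and the sum in (9) have small expectation.

### 2) A short protocol learns little about characters

**Claim 3.** *Let $\chi$ be the character of a representation $\rho$ of degree $i$, where $1\le i<h$. If $\Pi'$ is the transcript of a protocol with at most $L\ge1$ bits, then*
$$\mathbb E\,\big|\mathbb E[\chi(X)\mid\Pi']\big|^2\le Ci\sqrt L/h .$$

*Proof.* Let $D=\dim\rho$, and view $\varphi(U)=\rho(U)/\sqrt D$ as a unit vector in $\mathbb C^{D^2}$. The eigenvalues of $\rho(U)$ form a symmetric family of degree-$i$ monomials in the eigenvalues of $U$. For numbers of modulus one, $|z_1\cdots z_i-1|^2\le i\sum_a|z_a-1|^2$. Averaging over the family gives $\|\varphi(U)-\varphi(I)\|\le i\|U-I\|_F/\sqrt h$. By translation, $\varphi$ is $i/\sqrt h$-Lipschitz.

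Under $\nu$, the vector $\varphi$ has mean zero and covariance $I/D^2$. Condition on a set of measure $e^{-\gamma}$. Apply (7) to linear functionals of $\varphi$, and to $\langle\varphi,H\varphi\rangle$ for Hermitian contractions $H$. It follows that the conditional covariance is within $\eta=Ci\sqrt{\gamma+1}/h$ of $I/D^2$ in trace norm. So it dominates $(I-H_0)/D^2$ for some $0\preceq H_0\preceq I$ with $\operatorname{tr}H_0\le\eta D^2$.

Given $\Pi'$, the vectors $\varphi(U)$ and $\varphi(V^*)$ are independent. Let $\Sigma_A,\Sigma_B$ be their covariances, and $\eta_A,\eta_B$ the corresponding values of $\eta$. Since $\chi(X)=D\langle\varphi(V^*),\varphi(U)\rangle$,
$$\operatorname{Var}(\chi(X)\mid\Pi')\ge D^2\operatorname{tr}(\Sigma_A\Sigma_B)\ge1-\eta_A-\eta_B .$$
The total variance is 1. By the analogue of (8) for $\Pi'$ and Jensen's inequality, $\mathbb E(\eta_A+\eta_B)\le Ci\sqrt L/h$. ∎

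Extend the given protocol as follows. Starting from $b$, the parties alternately apply $U$ and $V$ and exchange the rounded vectors. After $O(kh\log h)$ more bits, the transcript $\Pi'$ determines each $\langle v,X^{2r}b\rangle$, $r<k$, to within $1/h$.

Replace these inner products in (9) by their approximations, condition on $\Pi'$, and apply Claim 3 to the $O(k^3)$ characters. This gives
$$\big|\mathbb E\Phi(X)-\mathbb E\langle v,X^{2k}b\rangle\big|\le Ck^4\Big(\frac{\beta+k\log h}h\Big)^{1/4}\le\tfrac12h^{-1/8}.\tag{10}$$

### 3) The adjugate is small on large rectangles

Put $q=2k$. We may assume that $3q\le h^{1/4}$.

**Claim 4.** *Let $P(Y)=\tau[Y,\dots,Y]$, where $\tau$ is a symmetric $q$-linear form on matrices whose coefficients have Euclidean norm $\|\tau\|$. For all $U_0$ in a closed set of measure at least $7/8$,*
$$|P(M+zU_0)|\le\|\tau\|\big(\|M\|_F+3q|z|/\sqrt h\big)^q\qquad\text{for all matrices }M\text{ and all }z\in\mathbb C.$$

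*Proof.* Let $\tau_i(U_0)$ be $\tau$ with $U_0$ inserted in $i$ slots. Decompose $U_0^{\otimes i}$ into irreducible blocks. Orthogonality and Cauchy–Schwarz give
$$\mathbb E\|\tau_i(U_0)\|^2\le i!\binom hi^{-1}\|\tau\|^2\le(q^2/h)^i\|\tau\|^2 .$$
By Markov's inequality, $\|\tau_i(U_0)\|\le(3q/\sqrt h)^i\|\tau\|$ holds for all $i$, except with probability $\sum_{i\ge1}9^{-i}=1/8$. Now expand $P(M+zU_0)$ binomially. ∎

Let $r$ denote the Frobenius distance to a closed set of measure at least $1/2$. By (6), $\mathbb Er\le C/\sqrt h$. Hence by (7), if $\nu(\mathcal A)\ge e^{-\gamma h}$ with $\gamma\ge1$, then
$$\Pr(r\ge C\sqrt\gamma+t\mid\mathcal A)\le2e^{-cht^2}.\tag{11}$$

**Claim 5.** *Fix $v$ with $\|v\|\le1$. If $\nu(\mathcal A)\ge e^{-\alpha h}$ and $\nu(\mathcal B)\ge e^{-\beta h}$, then $|\mathbb E[\Phi(VU)\mid\mathcal A\times\mathcal B]|\le2^{-k}$.*

*Proof.* Let $P(Y)=\mathbb E[\Phi(VY)\mid V\in\mathcal B]$, a homogeneous polynomial of degree $q$.

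*Coefficients.* Apply Claim 4 to an arbitrary symmetric form of norm one. Take $z=1$, and let $U_0$ be the point of its good set nearest to $V$. By duality and (11),
$$\big\|\mathbb E[V^{\otimes q}\mid\mathcal B]\big\|_F\le(C\beta)^k .$$
Each $e_t$ is a signed average of products of traces of powers. In every resulting term of $\Phi(VY)$, the letters $V$ and $Y$ alternate. So the coefficient tensor of that term is a reindexing of $V^{\otimes q}$, multiplied either by $bv^*$ in one index or by the scalar $\langle v,b\rangle$. These linear operations, and symmetrization, do not increase the norm. The symmetric form of $P$ therefore has norm at most $(k+1)(C\beta)^k$.

*Decomposition of $U$.* Put $z_0=\frac18\sqrt{\alpha/\beta}$, and let $\zeta$ be uniform on the circle $|\zeta|=16$. For fixed $V$ and Haar $U_0$, the matrix $VU_0$ is Haar. Hence
$$\mathbb E\,|\det(I-\zeta z_0^2(VU_0)^2)|^2\le1+C\sum_{t\ge1}16^{-t}t^4\le C .$$
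There is thus a closed set $\mathcal G$, of measure at least $1/2$, whose elements $U_0$ satisfy both the conclusion of Claim 4 for $P$ and
$$\mathbb E_{\zeta,\,V\in\mathcal B}\,|\det(I-\zeta z_0^2(VU_0)^2)|^2\le C .\tag{12}$$
Given $U$, let $U_0$ be a nearest point of $\mathcal G$. Put $M=U-U_0$ and $r=\|M\|_F$. The operator norm of $M$ is at most 2. We bound the polynomial $p(z)=P(M+zU_0)$ on two circles.

*Outer circle.* For $|z|=h^{1/4}$, Claim 4 gives
$$|p(z)|\le(k+1)(C\beta)^k(1+r)^{2k}\le(Ck\beta)^ke^{r^2}.\tag{13}$$

*Inner circle.* Let $|z|=z_0$, and put $W=zVU_0$, $B=VM$ and $H=(I-\zeta W^2)^{-1}$. Since $\|\zeta W^2\|\le1/4$, we have $\|H\|\le2$. Moreover,
$$I-\zeta(B+W)^2=(I-\zeta W^2)(I-\Theta),\qquad\Theta=\zeta H(WB+BW+B^2).$$
Here $\|\Theta\|_F\le Cr$. As $H$ commutes with $W$, we also have $\operatorname{tr}\Theta=2\zeta\psi(V)+O(r^2)$, where $\psi(V)=\operatorname{tr}(HWB)$.

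The norm of an adjugate is the product of the $h-1$ largest singular values. Applying $\sigma\le e^{(\sigma^2-1)/2}$ to each of them gives Carleman's inequality,
$$\|\operatorname{adj}(I-\Theta)\|\le\exp\big(\tfrac12-\mathrm{Re}\operatorname{tr}\Theta+\tfrac12\|\Theta\|_F^2\big).$$
Therefore
$$\|\operatorname{adj}(I-\zeta(B+W)^2)\|\le C\,|\det(I-\zeta W^2)|\;e^{Cr^2+32|\psi(V)|}.$$

The function $\psi$ is a convergent power series in the entries of $V$ with no constant term, so its Haar mean is zero. It is $Cz_0r$-Lipschitz, because $HW$ has operator norm $O(z_0)$ and is $O(z_0)$-Lipschitz in Frobenius norm. Since $z_0\sqrt\beta\le\sqrt\alpha$, inequality (7) gives
$$\mathbb E\big[e^{64|\psi(V)|}\mid\mathcal B\big]\le e^{C(\alpha+r^2)}.$$
Now use Cauchy's coefficient formula on $|\zeta|=16$, then Cauchy–Schwarz and (12). The phase of $z$ in the determinant is absorbed by $\zeta$. We obtain
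$$|p(z)|\le16^{-k}e^{C(\alpha+r^2)}\qquad(|z|=z_0).\tag{14}$$

*Interpolation.* By Hadamard's three-circles theorem, $|p(1)|$ is at most the weighted geometric mean of the bounds (13) and (14). The weight on (13) is
$$\vartheta=\frac{\log(1/z_0)}{\log(h^{1/4}/z_0)}\le\frac{12}{C_1\log(2k\beta)} .$$
For large $C_1$ we have $\vartheta\le1/4$ and $(Ck\beta)^\vartheta\le2$. Hence
$$|P(U)|=|p(1)|\le4^{-k}e^{C(\alpha+r^2)}.$$
Averaging over $U\in\mathcal A$ with (11) gives $4^{-k}e^{C\alpha}$. This is at most $2^{-k}$, since $k\ge C_1\alpha$. ∎

### 4) Conclusion

By (8) and Markov's inequality, the rectangle of the original transcript satisfies the hypotheses of Claim 5, except with probability $2(2/e)^h$. The vector $v$ is constant on each rectangle. By (9), $\mathbb E|\Phi(X)|^2\le Ck^6$, so the exceptional rectangles contribute at most $\frac12h^{-1/8}$ to $|\mathbb E\Phi(X)|$. Thus $|\mathbb E\Phi(X)|\le2^{-k}+\frac12h^{-1/8}$. Together with (10), this proves Proposition 1. ∎

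## References

[1] R. Tandon, Q. Lei, A. G. Dimakis, and N. Karampatziakis, "Gradient coding: Avoiding stragglers in distributed learning," ICML, 2017.

[2] M. Ye and E. Abbe, "Communication-computation efficient gradient coding," ICML, 2018. arXiv:1802.03475.

[3] T. Jahani-Nezhad and M. A. Maddah-Ali, "Optimal communication-computation trade-off in heterogeneous gradient coding," arXiv:2103.01589.

[4] N. Raviv, I. Tamo, R. Tandon, and A. G. Dimakis, "Gradient coding from cyclic MDS codes and expander graphs," arXiv:1707.03858.

[5] R. Bitar, M. Wootters, and S. El Rouayheb, "Stochastic gradient coding for straggler mitigation in distributed learning," arXiv:1905.05383.

[6] C. Li and M. Skoglund, "Distributed learning based on 1-bit gradient coding in the presence of stragglers," arXiv:2403.14716.

[7] C. Li, M. Xiao, and M. Skoglund, "Biased compression in gradient coding for distributed learning," arXiv:2603.16353.

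[8] Y. He, X. Huang, and K. Yuan, "Unbiased compression saves communication in distributed optimization: When and how much?" arXiv:2305.16297.

[9] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *J. Complexity*, vol. 3, 1987.

[10] D. Alistarh and J. H. Korhonen, "Towards tight communication lower bounds for distributed optimisation," arXiv:2010.08222.

[11] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," NIPS, 2015.

[12] Z. Allen-Zhu, "Katyusha: The first direct acceleration of stochastic gradient methods," *J. Mach. Learn. Res.*, vol. 18, 2018.

[13] R. Szlendak, A. Tyurin, and P. Richtárik, "Permutation compressors for provably faster distributed nonconvex optimization," ICLR, 2022.

[14] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

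[15] A. Chakrabarti and O. Regev, "An optimal lower bound on the communication complexity of Gap-Hamming-Distance," *SIAM J. Comput.*, vol. 41, 2012.

[16] E. Meckes and M. Meckes, "Spectral measures of powers of random matrices," *Electron. Commun. Probab.*, vol. 18, 2013.

[17] D. Bump, *Lie Groups*, 2nd ed. Springer, 2013.
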